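# Decentralized Disturbance Accommodation with Coupled Actuators: When Local Models Are No Better Than No Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study disturbance accommodation with limited plant model information when an actuator may act on several subsystems. The plants are contractive, start at rest, and have input matrices with singular values in a known interval $[\epsilon,\kappa\epsilon]$. The disturbance has a known pole $d\in(0,1]$. The subcontrollers are linear and time-invariant, have arbitrary order, share no states, and must keep the loop internally stable. Suppose that each designer knows only its own subsystem and that the graph of the input matrix has a cycle of length $\ell$, with $\kappa\ge4\ell$, or merely $\kappa>1$ if $\ell=2$. We prove that every design strategy then has competitive ratio at least $1/(1-d^2)$. For constant disturbances the ratio is thus infinite. When the state matrix is zero, the bound is attained by applying no control. On acyclic graphs, decentralized integral control has a ratio bounded uniformly in $d$. The lower bound is topological, yet it assumes no continuity of the strategy. For continuous strategies and a complete input graph, it holds as soon as one designer lacks one model. In contrast, if the state matrix is small enough, one fully informed designer suffices for a discontinuous strategy to have a bounded ratio.

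## 1 Introduction

The loops of a large plant are often tuned by different people, each holding a model of one part of it. Langbort and Delvenne [1] proposed to judge such a procedure by its competitive ratio: the largest factor by which its cost can exceed the cost achievable with the full model. Farokhi, Langbort, and Johansson developed this idea for structured state feedback [2] and for disturbance accommodation [3, 4]. In [3] they exhibit a deadbeat strategy that uses only local models and has ratio $(2\epsilon^2+1+\sqrt{4\epsilon^2+1})/(2\epsilon^2)$, where $\epsilon$ bounds the input gains from below. For constant disturbances it is a proportional-integral controller.

In these works every actuator acts directly on one subsystem only. The deadbeat controller involves the inverse of the input matrix $B$, and this inverse is locally computable because $B$ is diagonal or block diagonal. But a valve on a shared pipe, for instance, changes the flow into several units. We therefore ask whether disturbances can still be accommodated when each designer knows how all the actuators affect its own subsystem, but not how its own actuator affects the others.

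To separate this question from stabilization, we take stable plants with well-conditioned input matrices. A positive answer then seems plausible. A slow integrator with gain matrix $N$ works whenever $N$ times the steady-state gain has its eigenvalues in the open right half-plane [5]. The classical obstacle under uncertainty is a change of sign of the determinant of this product [6]. When the steady-state gain is $B$, local designers can remove that obstacle by choosing $N=B$.

In this paper we show that a second obstacle remains, and we compute its exact price. Suppose that the graph of $B$ has a cycle and that the allowed condition number is at least four times the length of that cycle. Then no local design of linear time-invariant, internally stabilizing subcontrollers has a ratio below $1/(1-d^2)$, where $d$ is the pole of the disturbance (Theorem 4.1). When the state matrix is zero, this is the ratio of the zero controller. Two subsystems and input matrices arbitrarily close to multiples of orthogonal ones already produce the effect. Under the same kind of conditioning assumption, it follows that constant disturbances admit a finite ratio exactly when the graph is acyclic (Theorem 4.2).

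We then ask which information removes the obstacle. It suffices that each designer know the subsystems on which its actuator acts along an edge of a cycle (Theorem 3.5). On a complete input graph, continuous strategies need all of this information (Theorem 5.1). Discontinuous strategies need much less when the state matrix is small: it suffices that every cycle contain a fully informed designer (Theorem 5.2).

Work on decentralized integral control, such as [6] and the recent [7], gives conditions on the steady-state gain under which a given controller structure succeeds. Our lower bound concerns all ways of choosing subcontrollers from local models. The closest impossibility results come from game theory. Hart and Mas-Colell [8] showed that dynamics in which each player knows only its own payoff need not reach an equilibrium, but they allow no auxiliary states. Toonsi and Shamma [9] allow auxiliary states, but their negative result concerns dynamics that are fixed independently of the player's own payoff function. Here a subcontroller may have any order, measure the whole state, and depend on its local model in any manner.

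Several of our tools are classical. These are sign conditions on the real axis [6], low-gain integral control [5], graded diagonal scaling [10], finite controller coverings [11], and the wide stability sector of fractional integrators [12]. Degree arguments have a long history as obstructions to continuous feedback [13].

Section 2 sets up the problem, and Section 3 collects the basic strategies and lemmas. Sections 4 and 5 treat the input graph and the design graph, respectively. Section 6 shows that, for zero state matrix, the obstacle disappears on compact families that avoid a certain null set. Section 7 concludes.

### 1.1 Notation

We write $|v|$ for the Euclidean norm and $\|Y\|$ for the induced norm. For a matrix $B$, let $|v|_B^2=|v|^2+|Bv|^2$, with induced norm $\|Y\|_B$. Row $i$ of $Y$ is $Y_i$, the unit vectors are $e_i$, and $R_i=I-2e_ie_i^T$. A matrix is *positive stable* if its eigenvalues have positive real parts. The transform of a sequence is $\hat v(\lambda)=\sum_{k\ge0}v(k)\lambda^k$. Graphs are directed and have vertex set $\{1,\dots,n\}$, with $n\geq2$. A cycle is a directed cycle on at least two distinct vertices. We read $1/(1-d^2)$ as $\infty$ when $d=1$.

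## 2 Mathematical Formulation

### 2.1 Plant Model

Consider
$$
x(k+1)=Ax(k)+B(u(k)+w(k)),\qquad x(0)=0,\qquad w(k)=d^kw_0, \tag{1}
$$
with $x(k),u(k),w_0\in\mathbb R^n$. The pole $d\in(0,1]$ is public and $w_0$ is unknown. Fix public constants $a\in[0,1)$, $\epsilon>0$, and $\kappa\ge1$, and a public *input graph* $G_{\mathcal B}$ with edge set $E_{\mathcal B}$.

Let $\mathcal A=\{A:\|A\|\le a\}$. Let $\mathcal B$ be the set of real matrices whose singular values lie in $[\epsilon,\kappa\epsilon]$ and which satisfy $b_{ij}=0$ whenever $i\ne j$ and $(j,i)\notin E_{\mathcal B}$. An edge $(j,i)$ thus means that actuator $j$ may act on subsystem $i$. Both sets are compact. A plant is a triple $P=(A,B,w_0)\in\mathcal P=\mathcal A\times\mathcal B\times\mathbb R^n$. The model of subsystem $i$ is the pair of rows $(A_i,B_i)$.

### 2.2 Controller Model

A controller $K$ consists of $n$ subcontrollers
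$$
\zeta_i(k+1)=A_{K,i}\zeta_i(k)+B_{K,i}x(k),\qquad u_i(k)=C_{K,i}\zeta_i(k)+D_{K,i}x(k),\qquad \zeta_i(0)=0, \tag{2}
$$
each real and of any finite order. As in [3], they share no states. Each may measure all of $x$. We call $K$ *stabilizing* if the closed-loop state matrix $\Phi$, which acts on $(x,\zeta_1,\dots,\zeta_n)$, has all its eigenvalues in the open unit disc.

### 2.3 Control Design Methods

A design strategy $\Gamma$ assigns a controller to each $(A,B)\in\mathcal A\times\mathcal B$. Let $G_{\mathcal C}$ be a *design graph* containing all self-loops. We write $\Gamma\in\mathcal C$ if subcontroller $j$ depends only on the models of those $i$ with $(i,j)\in E_{\mathcal C}$.

A subsystem is *private* if no other designer has its model. The design graph is *totally disconnected* if all subsystems are private. A strategy is *continuous* if each subcontroller has a fixed order and its matrices depend continuously on $(A,B)$. Unless continuity is stated, strategies are arbitrary maps, and the orders they use need not be bounded.

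### 2.4 Performance Metric

With $\xi=u+w$, we use the cost of [3],
$$
J_P(K)=\sum_{k=0}^\infty\left(|x(k)|^2+|\xi(k)|^2\right).
$$
We add the requirement of internal stability by setting $J_P(K)=\infty$ if $K$ is not stabilizing.

**Definition 2.1 (Competitive Ratio).** Let $J_P^*=\inf_KJ_P(K)$. The competitive ratio of $\Gamma$ is
$$
r_d(\Gamma)=\sup_{P\in\mathcal P,\;w_0\neq0}\frac{J_P(\Gamma(A,B))}{J_P^*}.
$$
We write $r_d^0(\Gamma)\le r_d(\Gamma)$ for the same supremum over the plants with $A=0$. A strategy is *uniformly competitive* if $\sup_{0<d\le1}r_d(\Gamma)<\infty$.

Our lower bounds hold for each $d$ separately, so they also cover strategies tuned to $d$.

## 3 Preliminary Results

### 3.1 Zero Control Design Strategy

Let $\Gamma^0$ be the strategy that always returns $u=0$. It needs no model information.

**Lemma 3.1.** *Every plant satisfies $J_P^*\ge|w_0|_B^2$, with equality if $A=0$. Moreover,*
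$$
r_d(\Gamma^0)\le\frac1{(1-a)^2(1-d^2)}.
$$

*Proof:* Every controller gives $u(0)=0$, so $\xi(0)=w_0$ and $x(1)=Bw_0$. This proves the inequality. For $A=0$, take the deadbeat controller of [3],
$$
\zeta(k+1)=d\zeta(k)-d^2B^{-1}x(k),\qquad u(k)=\zeta(k)-dB^{-1}x(k).
$$
It gives $\zeta(k+1)=du(k)$ and $u(k+1)=-dw(k)$. Hence $\Phi^2=0$ and $\xi(k)=0$ for $k\ge1$, which proves equality.

For $u=0$ and $d<1$, we have $\sum|\xi(k)|^2=|w_0|^2/(1-d^2)$. Young's convolution inequality gives $\sum|x(k)|^2\le(1-a)^{-2}|Bw_0|^2/(1-d^2)$. The last claim follows. ∎

Thus, on the plants used in our lower bounds, the benchmark is attained by a controller that does not know $w_0$.

**Lemma 3.2.** *For fixed $(A,B,w_0)$ and $K$, the cost with pole $d<1$ is at most four times the cost with pole $1$. In particular, $r_d^0(\Gamma)\le4r_1^0(\Gamma)$.*

*Proof:* The sequence $d^kw_0$ is obtained from the constant sequence $w_0$ by the scalar filter $(1-\lambda)/(1-d\lambda)$, whose impulse response has absolute sum $2$. The loop is linear, time-invariant, and initially at rest, so $(x,\xi)$ is transformed by the same filter. The second claim uses Lemma 3.1. ∎

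### 3.2 A Necessary Condition for Improving on Zero Control

To subcontroller $i$ we attach a scalar polynomial and a row of polynomials,
$$
\alpha_i(\lambda)=\det(I-\lambda A_{K,i}),\qquad
\beta_i(\lambda)=-\lambda\alpha_i(\lambda)\left[D_{K,i}+\lambda C_{K,i}(I-\lambda A_{K,i})^{-1}B_{K,i}\right].
$$
Let $\alpha=\operatorname{diag}(\alpha_i)$, let $\beta$ have rows $\beta_i$, and put $M=\alpha+\beta B$. Suppose that $A=0$. Taking the Schur complement of the controller block gives the polynomial identity
$$
\det(I-\lambda\Phi)=\det\alpha(\lambda)\,\det\left(I+B\alpha(\lambda)^{-1}\beta(\lambda)\right)=\det M(\lambda). \tag{3}
$$
Also $\hat x=\lambda B\hat\xi$ and $\lambda\alpha\hat u=-\beta\hat x$, so
$$
\hat\xi(\lambda)=\frac{S(\lambda)w_0}{1-d\lambda},\qquad S=M^{-1}\alpha. \tag{4}
$$

We define a path by moving $\lambda$ from $0$ to $d$ and then scaling $\alpha$ down to zero:
$$
(\alpha[\tau],\beta[\tau])=\begin{cases}(\alpha(\tau d),\ \beta(\tau d)),&0\le\tau\le1,\\ ((2-\tau)\alpha(d),\ \beta(d)),&1\le\tau\le2.\end{cases}
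$$
Row $i$ of this path depends only on subcontroller $i$, and
$$
\alpha[0]=I,\qquad\beta[0]=0,\qquad\alpha[2]=0. \tag{5}
$$

**Lemma 3.3.** *Let $d<1$ and $0<\rho<1/(1-d^2)$. There is $\delta>0$, depending only on $\rho,d,\epsilon,\kappa$, with the following property. If $B\in\mathcal B$ and $J_{(0,B,w_0)}(K)\le\rho|w_0|_B^2$ for all $w_0\neq0$, then*
$$
\det\left(\alpha[\tau]+\beta[\tau]\tilde B\right)>0\qquad\text{for all }\tau\in[0,2]\text{ and all real }\tilde B\text{ with }\|\tilde B-B\|\le\delta.
$$

*Proof:* The controller is stabilizing and $M(0)=I$, so (3) gives $\det M(\lambda)>0$ on $[0,1]$. The cost equals $\sum_k|\xi(k)|_B^2$. By (4) and the Cauchy–Schwarz inequality,
$$
\|S(\lambda)\|_B\le(1-d\lambda)\sqrt{\rho/(1-\lambda^2)},\qquad0\le\lambda\le d.
$$
The right side is at most $c_0=\sqrt{\rho/(1-d^2)}$. At $\lambda=d$ it equals $\theta=\sqrt{\rho(1-d^2)}<1$.

Put $M[\tau]=\alpha[\tau]+\beta[\tau]B$. For $t\in[0,1]$, the matrix $M[1+t]=M(d)(I-tS(d))$ is invertible. By continuity, $\det M[\tau]>0$ on all of $[0,2]$. The matrix $S[\tau]=M[\tau]^{-1}\alpha[\tau]$ satisfies
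$$
\|S[1+t]\|_B=\left\|(1-t)(I-tS(d))^{-1}S(d)\right\|_B\le\frac{(1-t)\theta}{1-t\theta}\le\theta.
$$
Hence $\|S[\tau]\|_B\le c_0$ for all $\tau$. Since $|v|\le|v|_B/\sqrt{1+\epsilon^2}\le\kappa|v|$, we obtain
$$
\left\|M[\tau]^{-1}\beta[\tau]\right\|=\left\|(I-S[\tau])B^{-1}\right\|\le(1+\kappa c_0)/\epsilon.
$$
Take $\delta=\epsilon/(2+2\kappa c_0)$. Then $\alpha[\tau]+\beta[\tau]\tilde B=M[\tau](I+Y)$ with $\|Y\|\le1/2$, and both factors have positive determinant. ∎

The margin $\delta$ does not depend on the controller or its order. This will let us treat discontinuous strategies.

### 3.3 Integral Control Design Strategy

The next lemma is a uniform version of the low-gain principle of [5].

**Lemma 3.4.** *Let $\mathcal Q$ be a compact set of triples $(A,B,N)$, with $A\in\mathcal A$ and $B\in\mathcal B$, on which $N(I-A)^{-1}B$ is positive stable. There are $\eta>0$ and $C<\infty$ such that the controller*
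$$
u(k+1)=u(k)-\eta Nx(k),\qquad u(0)=0, \tag{6}
$$
*has cost at most $CJ_P^*$ for all triples in $\mathcal Q$, all $w_0$, and all $d\in(0,1]$.*

*Proof:* Here $\Phi=\begin{bmatrix}A&B\\-\eta N&I\end{bmatrix}$. If $z=1+\eta s$ is an eigenvalue with $|z|\ge1$, then
$$
\det\left(sI+N(zI-A)^{-1}B\right)=0,\qquad|s|\le\frac{\|N\|\|B\|}{1-a},\qquad2\operatorname{Re}s\ge-\eta|s|^2.
$$
Suppose that this occurs for arbitrarily small $\eta$. Passing to a convergent subsequence gives a triple in $\mathcal Q$ and an $s$ with $\operatorname{Re}s\ge0$ and $\det(sI+N(I-A)^{-1}B)=0$. This contradicts positive stability. So one $\eta$ stabilizes all triples.

For $d=1$, the pair $(x,\xi)$ evolves under $\Phi$ from $(0,w_0)$. The solution of $X=I+\Phi^TX\Phi$ is continuous on $\mathcal Q$, so the cost is at most a fixed multiple of $|w_0|^2$. Lemmas 3.1 and 3.2 finish the proof. ∎

**Theorem 3.5.** *Suppose that $(i,j)\in E_{\mathcal C}$ whenever the edge $(j,i)$ lies on a cycle of $G_{\mathcal B}$. Then $\mathcal C$ contains a continuous, uniformly competitive strategy of the form (6).*

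*Proof:* Order the strongly connected components of $G_{\mathcal B}$ so that every $B\in\mathcal B$ is block upper triangular. Its diagonal blocks $B^{(1)},\dots,B^{(m)}$ are invertible. Following the scaling idea of [10], set
$$
N=\Delta N_0,\qquad N_0=\operatorname{diag}\left(B^{(1)},\dots,B^{(m)}\right)^T,\qquad\Delta=\operatorname{diag}(\gamma I,\gamma^2I,\dots,\gamma^mI),
$$
where $\gamma>0$ is a public constant. Row $j$ of $N$ involves only entries $b_{ij}$ with $i$ in the component of $j$, so designer $j$ can compute it. By Lemma 3.4, it suffices to make $N(I-A)^{-1}B$ positive stable on all of $\mathcal A\times\mathcal B$.

The matrix $I-A$ has positive definite symmetric part. This property passes to inverses, principal submatrices, and Schur complements. Block elimination therefore gives $(I-A)^{-1}=L_0\Pi_0U_0$, where $L_0$ and $U_0$ are unit lower and upper block triangular, and $\Pi_0$ is block diagonal with positive definite symmetric part. Then
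$$
N_0(I-A)^{-1}B=L\Pi U,\qquad L=N_0L_0N_0^{-1},\quad\Pi=N_0\Pi_0N_0^T,\quad U=N_0^{-T}U_0B,
$$
is a factorization of the same type. Its factors are continuous in $(A,B)$. By compactness they are bounded, and there are constants $\mu,\nu>0$ with $\Pi+\Pi^T\ge2\mu I$ and $\|\Pi\|\le\nu$.

The matrix $\Delta L\Pi U$ is similar to $(I+W)\Delta\Pi$, where
$$
I+W=\left(\Delta^{-1/2}U\Delta^{1/2}\right)\left(\Delta^{1/2}L\Delta^{-1/2}\right).
$$
By triangularity, $\|W\|=O(\sqrt\gamma)$ uniformly. Choose $\gamma$ so that $\|W\|<\mu/\nu$. For $\operatorname{Re}s\ge0$, a blockwise estimate gives $\|\Delta\Pi(sI+\Delta\Pi)^{-1}\|\le\nu/\mu$. Hence $sI+(I+W)\Delta\Pi$ is invertible for all such $s$, as required. ∎

## 4 Input Graph Influence on Achievable Performance

### 4.1 Input Graphs with Cycles

The main result needs only two private subsystems. All other models may be public.

**Theorem 4.1.** *Let $G_{\mathcal B}$ contain a cycle of length $\ell$ on which two consecutive subsystems are private. Assume that $\kappa>1$ if $\ell=2$, and that $\kappa\ge4\ell$ if $\ell\ge3$. Then every $\Gamma\in\mathcal C$ satisfies*
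$$
r_d(\Gamma)\ge\frac1{1-d^2},\qquad0<d\le1.
$$
*If $a=0$, the zero strategy $\Gamma^0$ attains this bound and so minimizes the competitive ratio.*

*Proof:* The last statement follows from the first and Lemma 3.1. We prove that $r_d^0(\Gamma)\ge1/(1-d^2)$ for $d<1$. The case $d=1$ then follows from Lemma 3.2 by letting $d\to1$. Suppose instead that $\rho=r_d^0(\Gamma)<1/(1-d^2)$, and take $\delta$ from Lemma 3.3.

*Step 1: a family of plants.* Put $i'=i+1$ for $i<\ell$, and $\ell'=1$. Number the subsystems so that $b_{ii'}$ may be nonzero for $1\le i\le\ell$, and so that subsystems $1$ and $2$ are private. For angles $s,t$ and a constant $c>0$, let $B(s,t)$ be $c$ times the matrix with rows
$$
\cos s\,e_1^T+\sin s\,e_2^T,\qquad\cos t\,e_2^T-\sin t\,e_{2'}^T,\qquad e_i^T-e_{i'}^T\ \ (3\le i\le\ell),\qquad e_i^T\ \ (i>\ell).
$$
Only the identity and the cyclic permutation contribute to the determinant, and only the first two rows meet the second column. Therefore
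$$
\det B(s,t)=c^n\cos(s-t),\qquad B(-s,\pi-s)=B(s,s)R_2. \tag{7}
$$
Let $\mathcal T$ be the set of pairs of angles with $t-s\in\pi\mathbb Z$. It consists of the two circles $\{(s,s)\}$ and $\{(-s,\pi-s)\}$.

We choose $c$ so that the singular values of $B(s,t)$ lie in the open interval $(\epsilon,\kappa\epsilon)$ on $\mathcal T$. By (7), it suffices to consider $t=s$. If $\ell=2$, then $B(s,s)/c$ is orthogonal and we take $c=\sqrt\kappa\,\epsilon$.

If $\ell\ge3$, then $B(s,s)/c$ is a sum of two contractions and has norm at most $2$. Suppose that its leading $\ell\times\ell$ block maps $v$ to $y$. Then $v_i=v_1+\sum_{j=i}^\ell y_j$ for $3\le i\le\ell$, and $(v_1,v_2)$ is a rotation of $(y_1,\ y_2+\sin s\sum_{j=3}^\ell y_j)$. Thus $|(v_1,v_2)|\le\sqrt{\ell-1}\,|y|$ and $|v_i|\le2\sqrt{\ell-1}\,|y|$, which gives $|v|\le2(\ell-1)|y|$. The singular values of $B(s,s)/c$ therefore lie in $[1/(2\ell-2),2]$, and $c=(2\ell-1)\epsilon$ works.

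In both cases, $B(s,t)\in\mathcal B$ on a neighborhood of $\mathcal T$. On these plants, with $A=0$, subcontroller $1$ depends only on $s$, subcontroller $2$ depends only on $t$, and the other subcontrollers are fixed.

*Step 2: interpolation.* Let $s_k=2\pi k/m$, and let $h_k$ be the piecewise linear hat functions of this grid on the circle. They are nonnegative and sum to one. Choose $m$ so large that, whenever $(s,t)\in\mathcal T$ and $h_k(s)h_l(t)>0$, the matrix $B(s_k,s_l)$ belongs to $\mathcal B$ and is within $\delta$ of $B(s,t)$. Let $(\alpha^{kl}[\tau],\beta^{kl}[\tau])$ be the path of the controller $\Gamma(0,B(s_k,s_l))$. On $[0,2]\times\mathcal T$, define
$$
Z(\tau,s,t)=\sum_{k,l}h_k(s)h_l(t)\left(\alpha^{kl}[\tau]B(s,t)^{-1}+\beta^{kl}[\tau]\right),
$$
omitting terms of zero weight. This function is continuous.

At a fixed $(\tau,s,t)$, the first row of the matrix in parentheses depends only on $k$, the second only on $l$, and the others on neither. The determinant is linear in each row, so
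$$
\det Z(\tau,s,t)\,\det B(s,t)=\sum_{k,l}h_k(s)h_l(t)\det\left(\alpha^{kl}[\tau]+\beta^{kl}[\tau]B(s,t)\right)>0, \tag{8}
$$
where the inequality is Lemma 3.3.

By (5), $Z(0,s,t)=B(s,t)^{-1}$. At $\tau=2$, the first row of $Z$ depends only on $s$, the second only on $t$, and the remaining rows are constant and linearly independent. Let the columns of $V\in\mathbb R^{n\times2}$ span the kernel of these remaining rows, with $V=I$ if $n=2$. Then
$$
Z(2,s,t)V=\begin{bmatrix}p(s)\\q(t)\\0\end{bmatrix}
$$
for continuous loops $p,q$ of row vectors in $\mathbb R^2$. Completing $V$ to a fixed basis shows that $\det Z(2,s,t)$ is a fixed nonzero multiple of $\det\begin{bmatrix}p(s)\\q(t)\end{bmatrix}$. By (7) and (8), after changing the sign of a column of $V$ if necessary,
$$
\det\begin{bmatrix}p(s)\\q(s)\end{bmatrix}>0>\det\begin{bmatrix}p(s+\pi)\\q(s)\end{bmatrix}\qquad\text{for all }s. \tag{9}
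$$
In particular, $p$ avoids the origin. We compute its winding number in two ways.

*Step 3: the winding number is odd.* By (9), $p(s)-\mu p(s+\pi)\ne0$ for $0\le\mu\le1$. So $p$ has the same winding number as the loop $p(s)-p(s+\pi)$. This loop changes sign when $s$ increases by $\pi$. Its argument therefore changes by the same odd multiple of $\pi$ on each half of the circle, and its winding number is odd.

*Step 4: the winding number is zero.* By (7), $B(-s,\pi-s)^{-1}=R_2B(s,s)^{-1}$, so these two inverses agree in rows $3,\dots,n$. The matrices $\alpha^{kl}[\tau]$ are diagonal, and subcontrollers $3,\dots,n$ are fixed. Hence $Z(\tau,-s,\pi-s)$ and $Z(\tau,s,s)$ also agree in these rows. It follows that the invertible matrix
$$
T(\tau,s)=Z(\tau,-s,\pi-s)\,Z(\tau,s,s)^{-1}
$$
has rows $e_3^T,\dots,e_n^T$ below its first two. Its leading $2\times2$ block is thus invertible, and the first row $v(\tau,s)$ of that block is nonzero. By (9),
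$$
(\tau,s)\longmapsto v(\tau,s)\begin{bmatrix}p(s)\\q(s)\end{bmatrix}
$$
is a homotopy of loops in $\mathbb R^2\setminus\{0\}$.

At $\tau=0$ we have $T=R_2$, so the loop is $p(s)$. At $\tau=2$, the first row of the identity $T(2,s)Z(2,s,s)V=Z(2,-s,\pi-s)V$ shows that the loop is $p(-s)$. The winding number of $p$ therefore equals its own negative and is zero. This contradicts Step 3. ∎

**Remark 4.1.** Take two subsystems with local models, $a=0$, $\kappa=1.01$, and $d=0.99$. If $B$ must be diagonal, the deadbeat strategy has ratio $1$. If each actuator may act on both subsystems, the best ratio is $1/(1-0.99^2)\approx50.25$. No local design can then guarantee to save any fixed fraction of the uncontrolled cost.

### 4.2 Characterization for Local Models

**Theorem 4.2.** *Let $G_{\mathcal C}$ be totally disconnected and $\kappa\ge4n$. If $G_{\mathcal B}$ is acyclic, there is a uniformly competitive strategy in which subcontroller $i$ is an integrator that measures only $x_i$. Otherwise,*
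$$
\frac1{1-d^2}\le\inf_{\Gamma\in\mathcal C}r_d(\Gamma)\le\frac1{(1-a)^2(1-d^2)}.
$$
*In particular, a finite competitive ratio for constant disturbances is achievable if and only if $G_{\mathcal B}$ is acyclic.*

*Proof:* If the graph is acyclic, the hypothesis of Theorem 3.5 is vacuous. All components are single vertices, so the matrix $N$ constructed there is diagonal. Otherwise, apply Theorem 4.1 and Lemma 3.1. ∎

## 5 Design Graph Influence on Achievable Performance

On a complete input graph, Theorem 3.5 requires a complete design graph. We first show that this requirement cannot be weakened for continuous strategies.

**Theorem 5.1.** *Let $G_{\mathcal B}$ be complete and $\kappa\ge1$. If $G_{\mathcal C}$ is not complete, then every continuous $\Gamma\in\mathcal C$ satisfies $r_d(\Gamma)\ge1/(1-d^2)$. Consequently, a continuous, uniformly competitive strategy exists if and only if $G_{\mathcal C}$ is complete.*

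*Proof:* Let $(i,j)\notin E_{\mathcal C}$. As before, it suffices to rule out $r_d^0(\Gamma)<1/(1-d^2)$ for $d<1$.

Fix a permutation matrix $\Omega$ with $\Omega e_j=e_i$. For a unit vector $y$ with $y_i\ge0$, put
$$
B(y)=\epsilon\left(\frac{(y+e_i)(y+e_i)^T}{1+y_i}-I\right)\Omega.
$$
For $y_i<0$, put $B(y)=R_iB(R_iy)$. In both cases $B(y)/\epsilon$ is orthogonal with $j$th column $y$. Hence $B(y)\in\mathcal B$, and row $j$ of $B(y)^{-1}$ is $y^T/\epsilon$.

Let $y^+$ be $y$ with $y_i$ replaced by $|y_i|$. The matrices $B(y)$ and $B(y^+)$ differ at most in row $i$, so they receive the same subcontroller $j$. Since $B(y^+)$ is continuous in $y^+$, the path $(\alpha_j[\tau],\beta_j[\tau])$ of this subcontroller is a continuous function of $(\tau,y^+)$. By Lemma 3.3, the matrix $\alpha[\tau]B(y)^{-1}+\beta[\tau]$ formed with $\Gamma(0,B(y))$ is invertible. Its $j$th row,
$$
f(\tau,y)=\alpha_j[\tau]\,y^T/\epsilon+\beta_j[\tau],
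$$
is therefore nonzero, and it is continuous in $(\tau,y)$.

By (5), $f(0,y)=y^T/\epsilon$, which has degree one as a map from the sphere to $\mathbb R^n\setminus\{0\}$. But $f(2,\cdot)$ factors through the closed hemisphere $\{y_i\ge0\}$, so it has degree zero. This is a contradiction. The last statement follows from Theorem 3.5. ∎

Continuity cannot be dropped from this theorem.

**Theorem 5.2.** *Suppose that every cycle of $G_{\mathcal B}$ contains a subsystem whose designer knows all models. There is $a_0>0$, depending on the two graphs, $\epsilon$, and $\kappa$, such that $\mathcal C$ contains a uniformly competitive strategy whenever $a\le a_0$.*

*Proof:* Let $\mathcal F$ be the set of fully informed designers and $\mathcal U$ its complement, numbered first. If either set is empty, Theorem 3.5 applies. Otherwise, designer $i\in\mathcal U$ uses (6) with $N_i=\sigma_ie_i^T$, where $\sigma_i=1$ if $b_{ii}\ge0$ and $\sigma_i=-1$ otherwise.

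Fix a sign matrix $\Sigma=\operatorname{diag}(\sigma_i)$ and a matrix $B$ in the compact set
$$
\mathcal B_\Sigma=\{B\in\mathcal B:\sigma_ib_{ii}\ge0\text{ for all }i\in\mathcal U\}.
$$
We claim that $\begin{bmatrix}sI+\Sigma B_{\mathcal{UU}}&\Sigma B_{\mathcal{UF}}\end{bmatrix}$ has full row rank for $\operatorname{Re}s\ge0$. For $s=0$, this holds because $B$ is invertible. For $s\ne0$, note that $\mathcal U$ contains no cycle. The first block is therefore triangular after renumbering, with diagonal entries $s+|b_{ii}|\ne0$.

By the Hautus test, the pair
$$
\left(-\begin{bmatrix}\Sigma B_{\mathcal{UU}}&\Sigma B_{\mathcal{UF}}\\0&0\end{bmatrix},\ \begin{bmatrix}0\\I\end{bmatrix}\right)
$$
is stabilizable in the continuous-time sense. So some block row $X$ completes $\begin{bmatrix}\Sigma B_{\mathcal{UU}}&\Sigma B_{\mathcal{UF}}\end{bmatrix}$ to a positive stable matrix. This matrix equals $NB$ if the rows of $N$ indexed by $\mathcal F$ are $XB^{-1}$.

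The same $N$ works in a neighborhood of $B$. Hence $\mathcal B_\Sigma$ is covered by finitely many compact sets, on each of which one such $N$ works. The informed designers know $B$ and $\Sigma$, and all of them use the $N$ of the first set that contains $B$. The resulting pairs $(B,N)$ lie in a compact set on which $NB$ is positive stable. On that set, $N(I-A)^{-1}B$ remains positive stable for $\|A\|\le a_0$ if $a_0$ is small enough. Lemma 3.4 completes the proof. ∎

**Remark 5.1.** For two mutually coupled subsystems with $a=0$ and $\kappa>1$, these results cover every design graph. If no model is shared, zero control is optimal. If exactly one model is shared, a uniformly competitive strategy exists, but zero control remains optimal among continuous strategies. If both are shared, the deadbeat strategy has ratio $1$.

## 6 Fractional-Integral Control Design Strategy

We finally show that the obstacle in Theorem 4.1 can be avoided by excluding a set of plants of arbitrarily small measure. Throughout this section $a=0$. The controller is a truncated fractional integrator, which exploits the enlarged stability sector described in [12].

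**Lemma 6.1.** *Let $\mathcal Q$ be a compact set of pairs $(B,N)$, with $B\in\mathcal B$, such that $NB$ has no eigenvalue in $(-\infty,0]$. There are weights $\phi_1,\dots,\phi_m>0$ and $C<\infty$ such that the controller*
$$
u(k)=\sum_{l=1}^m\phi_l\left[u(k-l)-Nx(k-l+1)\right], \tag{10}
$$
*started at rest, has cost at most $CJ_P^*$ for all pairs in $\mathcal Q$, all $w_0$, and all $d\in(0,1]$.*

*Proof:* The matrix $(1-t)I+tNB$ is invertible for $t\in[0,1]$. By compactness, there is $\varrho>0$ such that its inverse exists and is uniformly bounded for all complex $t$ within distance $\varrho$ of $[0,1]$.

For $0<\gamma<1$, we have $1-(1-\lambda)^\gamma=\sum_{l\ge1}c_l\lambda^l$ with $c_l>0$ and $\sum_lc_l=1$. On the closed unit disc, $(1-\lambda)^\gamma$ has modulus at most $2^\gamma$ and argument at most $\gamma\pi/2$ in absolute value. For small $\gamma$, the series therefore takes values within $\varrho/2$ of $[0,1]$. For large $m$, the polynomial
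$$
\phi(\lambda)=\sum_{l=1}^m\phi_l\lambda^l,\qquad\phi_l=\frac{c_l}{c_1+\dots+c_m},
$$
takes values within $\varrho$ of $[0,1]$ on the disc, and $\phi(1)=1$.

Realize each row of (10) in companion form, so that $\alpha_i=1-\phi$ and $\beta_i=\phi N_i$. Then $M=(1-\phi)I+\phi NB$ has a uniformly bounded inverse on the closed disc. By (3), the controller is stabilizing. For $d=1$, equation (4) reads $\hat\xi=M^{-1}w_0\,(1-\phi)/(1-\lambda)$, and the scalar factor is a polynomial. Parseval's identity bounds the cost by a fixed multiple of $|w_0|^2$. Lemmas 3.1 and 3.2 finish the proof. ∎

**Theorem 6.2.** *Let $a=0$ and let $G_{\mathcal C}$ be totally disconnected. A uniformly competitive strategy exists in each of the following cases:*

1. *$\mathcal B$ is replaced by a compact subset in which no matrix has an eigenvalue on the imaginary axis;*
2. *$n=2$ and $\kappa=1$.*

*Proof:* In the first case, take $N=B$. Designer $i$ knows $N_i$, and $B^2$ has no eigenvalue in $(-\infty,0]$. Lemma 6.1 applies.

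In the second case, $B/\epsilon$ is orthogonal, so both designers know the number $\omega=|b_{11}|=|b_{22}|$. Let
$$
N'=\begin{bmatrix}b_{12}&b_{12}\\b_{21}&-b_{21}\end{bmatrix}.
$$
When $\omega=0$, the eigenvalues of $N'B$ are $b_{12}b_{21}\pm\mathrm i\epsilon^2$. By compactness, they remain nonreal for $\omega\le\omega_0$, for some $\omega_0>0$. When $\omega\ge\omega_0$, the matrix $B$ is a scaled reflection or a scaled rotation with nonzero trace, so it has no imaginary eigenvalue. The designers use $N=N'$ if $\omega\le\omega_0$ and $N=B$ otherwise. These pairs lie in the union of two compact sets to which Lemma 6.1 applies. ∎

**Remark 6.1.** The second case shows that the condition $\kappa>1$ in Theorem 4.1 is sharp for two subsystems. In the first case, matrices with an imaginary eigenvalue satisfy $\det(B\otimes I+I\otimes B)=0$. This polynomial does not vanish at $B=I$, so they form a null set among matrices with the given pattern. Under the hypotheses of Theorem 4.1 the worst-case ratio for constant disturbances is therefore infinite, although it is finite on every compact set of plants that avoids this null set.

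## 7 Conclusions

We examined disturbance accommodation from local models when actuators are coupled. For linear time-invariant, internally stabilizing subcontrollers, and under the stated bounds on conditioning, a cycle in the input graph forces a competitive ratio of at least $1/(1-d^2)$. For zero state matrix this value is exact and is attained without any control. Acyclic graphs admit decentralized integral control with a ratio bounded in $d$. When some models are shared, continuous and discontinuous strategies can need very different amounts of information.

We have not optimized the constants in the positive results, and they may depend on the size of the network. It remains open to find the smallest condition number for which a long cycle forces the lower bound, and to characterize all design graphs that admit a uniformly competitive strategy. Adaptive controllers, studied under limited model information in [14], are not covered by our lower bounds.

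## References

[1] C. Langbort and J.-C. Delvenne, "Distributed design methods for linear quadratic control and their limitations," *IEEE Transactions on Automatic Control*, vol. 55, 2010.

[2] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal structured static state-feedback control design with limited model information for fully-actuated systems," *Automatica*, vol. 49, 2013.

[3] F. Farokhi, C. Langbort, and K. H. Johansson, "Decentralized disturbance accommodation with limited plant model information," arXiv:1112.5032, 2011.

[4] F. Farokhi, C. Langbort, and K. H. Johansson, "Optimal disturbance accommodation with limited model information," arXiv:1112.4294, 2011.

[5] E. J. Davison, "Multivariable tuning regulators: The feedforward and robust control of a general servomechanism problem," *IEEE Transactions on Automatic Control*, vol. 21, 1976.

[6] M. Morari, "Robust stability of systems with integral control," *IEEE Transactions on Automatic Control*, vol. 30, 1985.

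[7] J.-P. Casasanta and J. W. Simpson-Porco, "A Lyapunov characterization of robust D-stability with application to decentralized integral control of LTI systems," arXiv:2603.13608, 2026.

[8] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, 2003.

[9] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do," arXiv:2304.04282, 2023.

[10] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proceedings of the Cambridge Philosophical Society*, vol. 54, 1958.

[11] B. D. O. Anderson, T. S. Brinsmead, F. De Bruyne, J. Hespanha, D. Liberzon, and A. S. Morse, "Multiple model adaptive control, part 1: Finite controller coverings," *International Journal of Robust and Nonlinear Control*, vol. 10, 2000.

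[12] D. Matignon, "Stability results for fractional differential equations with applications to control processing," in *Computational Engineering in Systems Applications*, 1996.

[13] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[14] F. Farokhi and K. H. Johansson, "Adaptive control design under structured model information limitation: A cost-biased maximum-likelihood approach," *Systems & Control Letters*, vol. 75, 2015.
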